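# The Polynomial-Time Efficiency Bound for a Randomized Trial Augmented with Real-World Data with a One-Term Bias, under the Planted Clique Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive targeted maximum likelihood estimation (A-TMLE) augments a randomized trial with real-world data by learning a parsimonious model for the bias of the external source. Its efficiency gain is meant to depend on the complexity of the bias rather than on its magnitude. We show that this principle can hold statistically and yet fail for every polynomial-time estimator. We consider $n$ patients with binary outcomes, fixed and known sampling proportions, and $d$ binary covariates that are independent of study and arm. In each external arm the bias is a multiple of a single highly adaptive lasso basis function, of order at most $k$ and prevalence at most $q$. We assume $n^{-1/2}\ll q\ll1$ and $\max(k^3,n^{2/3})\le d\le n^{O(1)}$. If $qk\log n\to0$, exhaustive model selection attains the minimax risk of bias-free pooling, and this threshold is sharp. If $k/\log(1/q)\to\infty$ and the planted clique conjecture holds, no polynomial-time estimator improves on the asymptotic minimax risk of the trial alone. When a bound of order $n^{-1/2}$ on the overall bias is supplied, we find the exact polynomial-time constant under the same conditions. It depends on that bound and not on $k$ or $q$. The same lower bound holds without any conjecture in a statistical query model.

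## 1 Introduction

External real-world data (RWD) can reduce the number of patients that a randomized controlled trial (RCT) needs, provided that differences between the two sources are accounted for. Van der Laan, Qiu, Tarp and van der Laan [1] write the average treatment effect (ATE) as a pooled estimand minus a bias estimand. They learn a working model for the conditional effect of trial enrollment on the outcome, using the highly adaptive lasso (HAL) [2]. Their estimator, A-TMLE, aims at the precision of an oracle who knows this model. Two features make the proposal attractive. A bias that is large but simple need not prevent borrowing, and the convergence rate of HAL depends on the dimension only through logarithmic factors.

The full HAL dictionary, however, has exponentially many elements, and claims databases record many covariates. One would therefore like a scalable version of A-TMLE that keeps its efficiency gain. We study whether one exists in a very favorable case. Overlap is perfect, the enrollment and treatment mechanisms are known, and the bias is one HAL basis function supported on a small subgroup.

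We obtain three results in the model and asymptotic regime of Section 2. Write $k$ for the bound on the order of the basis function and $q$ for the bound on its prevalence.

First, if $qk\log n\to0$, an estimator that searches the whole dictionary does as well as pooling would do with unbiased external data. This holds uniformly over the model, with no lower bound on the size of a nonzero bias. If $qk\log n\to\infty$, the one-term structure is of no use to any estimator (Theorem 1).

Second, if $k/\log(1/q)\to\infty$ and the planted clique conjecture holds, the structure is of no use to any polynomial-time estimator, even where exhaustive search exploits it fully (Theorem 2). The best such estimators can ignore the covariates, and they gain only what a prior bound on the magnitude of the bias allows. Without such a bound, a valid polynomial-time superiority test has no more power than the trial-only test at certain laws under which the external data are exactly unbiased (Corollary 1).

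Third, the same lower bound holds unconditionally for estimators that see the covariates through a limited number of approximate averages (Theorem 3).

As an example, take a 1:1 trial and a balanced external cohort three times as large, with $k=n^{1/5}$, $q=n^{-1/4}$ and $n^{2/3}$ covariates. Exhaustive search reduces the asymptotic worst-case mean squared error by 75%. Under the conjecture, the best reduction in polynomial time is zero.

These results do not contradict the theorem of [1], which concerns a fixed distribution and imposes high-level conditions on the learned model. They show how far that theorem can be extended to uniform guarantees with many covariates.

### 1.1 Related work

A-TMLE is an instance of adaptive debiased machine learning [3]. Known limits on borrowing, such as those of Chen, Zhang and Ye [4] and Oberst et al. [5], treat the bias as an unstructured number. Leeb and Pötscher [6] show that sparse estimators have unbounded scaled maximal risk. These obstacles are information-theoretic. They are absent from the regime of main interest here, where oracle efficiency is uniformly attainable. Karim [7] finds, through simulations and a variance identity, that the magnitude of the bias strongly affects the gain of the implemented A-TMLE. That finding concerns one estimator, while ours concerns all polynomial-time estimators and has a different cause.

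Berthet and Rigollet [8] and Ma and Wu [9] used planted clique reductions to establish computational barriers in high-dimensional detection, and Brennan and Bresler [10] treat robust sparse estimation under related conjectures. The closest technical antecedents are two. Feldman et al. [11] study the planted biclique distribution that we use for the covariates, and our Section 7 follows their correlation argument. Our row-splitting step is a one-sided version of the planted clique lifting of Brennan, Bresler and Huleihel [12]. What we add is a way to move a root-$n$ shift of the whole population onto one hidden HAL basis function, which turns hardness of detection into an exact efficiency bound. We are not aware of an earlier computational lower bound for augmenting a trial with external data. The scan statistic and second-moment argument behind Theorem 1 are standard, and its threshold parallels the one for a linear functional of a sparse vector [13].

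### 1.2 Organization of the article

Section 2 defines the estimation problem. Section 3 gives a benchmark that depends only on the magnitude of the bias. Section 4 treats estimators with unlimited computation. Section 5 constructs the reduction, and Section 6 derives the polynomial-time efficiency bound. Section 7 gives the unconditional result, and Section 8 concludes. Two routine lemmas are proved in Appendix A.

## 2 The Estimation Problem

We observe $n$ independent copies of $O=(S,W,A,Y)\sim P$. Here $S=1$ indicates the RCT, $W\in\{0,1\}^d$ is a vector of covariates, $A\in\{0,1\}$ is the treatment and $Y\in\{0,1\}$ is the outcome. We write $P_n$ for the empirical measure. As in [1], the target and the conditional RCT-enrollment effect are

$$\Psi(P)=E\big[E(Y\mid S=1,W,A=1)-E(Y\mid S=1,W,A=0)\big],$$

$$\tau(W,a)=E(Y\mid S=1,W,A=a)-E(Y\mid S=0,W,A=a).$$

For binary covariates, the zeroth-order HAL basis functions are

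$$\phi_J(w)=\prod_{j\in J}w_j,\qquad J\subseteq\{1,\dots,d\}.$$

If $W_j=0$ records the presence of a diagnosis code, then $\phi_J$ indicates the patients who have none of the codes in $J$.

### 2.1 Statistical model

Fix known rational probabilities $\pi_{sa}=P(S=s,A=a)$ with $\pi_{11},\pi_{10},\pi_{00}>0$. The case $\pi_{01}=0$ corresponds to external controls only. Cells of probability zero are omitted from all sums and vectors. Let $\pi_a=\pi_{1a}+\pi_{0a}$, and let $\Pi_a=\pi_{0a}/\pi_a$ be the external share of arm $a$.

Fix $c\in(0,\infty]$. The model $\mathcal M_n$ consists of the laws that satisfy the following.

- **A1.** $(S,A)$ has law $\pi$ and is independent of $W$.
- **A2.** There is a set $J$ with $|J|\le k$ and $E\phi_J(W)\le q$ such that, in each external arm $a$, $\tau(W,a)=b_a\phi_J(W)$ for some real $b_a$.
- **A3.** The bias estimand $\Psi^\#(P)=\Pi_0E\tau(W,0)-\Pi_1E\tau(W,1)$ satisfies $|\Psi^\#(P)|\le c/\sqrt n$.

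The case of primary interest is $c=\infty$, in which A3 imposes nothing. The covariate law and the trial outcome regression are otherwise unrestricted. Our lower bounds extend automatically to larger models, such as those with unknown enrollment mechanisms or confounded external treatment.

The quantities $k\ge1$, $q$ and $d$ depend on $n$. Throughout, we assume

$$q\to0,\qquad q\sqrt n\to\infty,\qquad \max(k^3,n^{2/3})\le d\le n^{O(1)}.\tag{1}$$

The second condition excludes an easy case. Since $|\Psi^\#|\le2q$, the bias of pooling is negligible when $q\sqrt n\to0$.

We measure a possibly randomized estimator $T_n$ by

$$R_n(T_n)=\sup_{P\in\mathcal M_n}nE_P\{T_n-\Psi(P)\}^2.$$

### 2.2 Computational model

We call a sequence of statistics *polynomial-time* if it is computed by randomized Boolean circuits of polynomial size. This covers every randomized polynomial-time algorithm, and allows tuning parameters that depend on $n,k,q$ and $c$.

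Let $G(m)$ be the random graph on $m$ vertices whose edges are present independently with probability $1/2$. Let $G(m,\kappa)$ be obtained from it by adding all edges within a uniformly chosen set of $\kappa$ vertices.

**Planted clique conjecture.** *If $m\to\infty$ and $\kappa=o(\sqrt m)$, then for every polynomial-time sequence of tests, the difference between its rejection probabilities under $G(m)$ and $G(m,\kappa)$ tends to zero.*

This is the circuit form of a standard hardness assumption; see [8–10, 12] for its variants.

## 3 Decomposition of the Target Estimand and a Benchmark Based on the Magnitude of the Bias

For a vector $h=(h_{sa})$, define the linear forms

$$\ell(h)=h_{11}-h_{10},\qquad \tilde\ell(h)=\sum_{s,a}(2a-1)\frac{\pi_{sa}}{\pi_a}h_{sa},\qquad \ell^\#=\tilde\ell-\ell.$$

Under A1, these forms map the vector of cell means $E(Y\mid S=s,A=a)$ to $\Psi$, the pooled-ATE estimand $\tilde\Psi$, and $\Psi^\#$, respectively. This is the decomposition $\Psi=\tilde\Psi-\Psi^\#$ of [1].

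Let $\Sigma=\operatorname{diag}\{1/(4\pi_{sa})\}$, and identify each form with its coefficient vector. Direct calculation gives

$$V_{\rm rct}:=\ell^\top\Sigma\ell=\sum_a\frac1{4\pi_{1a}},\qquad V_{\rm pool}:=\tilde\ell^\top\Sigma\tilde\ell=\sum_a\frac1{4\pi_a},\qquad \tilde\ell^\top\Sigma\ell^\#=0.\tag{2}$$

Hence $V^\#:=\ell^{\#\top}\Sigma\ell^\#=V_{\rm rct}-V_{\rm pool}>0$.

Let $Z_n$ have coordinates $P_n[1\{S=s,A=a\}(Y-\tfrac12)]/\pi_{sa}$. Since $(Y-\tfrac12)^2=\tfrac14$,

$$n\operatorname{Cov}(Z_n)=\Sigma-(EZ_n)(EZ_n)^\top.\tag{3}$$

The three forms vanish on constant vectors. So the trial-only estimator $\ell(Z_n)$ is unbiased for $\Psi$, with variance at most $V_{\rm rct}/n$. The pooled estimator $\tilde\Psi_n=\tilde\ell(Z_n)$ is unbiased for $\tilde\Psi$, with variance at most $V_{\rm pool}/n$.

Let $r(t)$ be the minimax squared-error risk for estimating $\theta\in[-t,t]$ from one $N(\theta,1)$ observation [14]. Then $r(t)>0$ for $t>0$, $r(0+)=0$ and $r(\infty)=1$. Our benchmark is

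$$v(c)=V_{\rm pool}+V^\#\,r\big(c/\sqrt{V^\#}\big).$$

It ranges from $V_{\rm pool}$ as $c\to0$ to $v(\infty)=V_{\rm rct}$.

**Lemma 1.** *For every $\epsilon>0$ there is a polynomial-time estimator that ignores the covariates and has $\limsup_nR_n(T_n)\le v(c)+\epsilon$.*

All our lower bounds compare two families of laws. In both, $W\sim\mu$ and $(S,A)\sim\pi$ are independent. Write $\mu\phi_J=E_\mu\phi_J(W)$. The *diffuse* law $\bar P_{h,\mu}$ and the *concentrated* law $P_{h,\mu,J}$ are defined, respectively, by

$$E(Y\mid S,W,A)=\frac12+\frac{h_{SA}}{\sqrt n},\qquad E(Y\mid S,W,A)=\frac12+\frac{h_{SA}}{\sqrt n}\,\frac{\phi_J(W)}{\mu\phi_J}.\tag{4}$$

The two laws give $(S,A,Y)$ the same distribution. Both have $\Psi=\ell(h)/\sqrt n$ and $\Psi^\#=\ell^\#(h)/\sqrt n$. A diffuse law has a bias that is constant in $W$, so it generally violates A2. A concentrated law belongs to $\mathcal M_n$ if $|J|\le k$, $\mu\phi_J\le q$, $|\ell^\#(h)|\le c$, and its regression in (4) lies in $[0,1]$.

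For $M<\infty$, define the truncated loss

$$\Lambda_h(T)=\min\{(\sqrt nT-\ell(h))^2,M\}.$$

**Lemma 2.** *For every $v'<v(c)$ there are a finite set $H\subset\{h:|\ell^\#(h)|<c\}$ and a constant $M$ such that, for all covariate laws $\mu=\mu_n$ and all estimators $T_n$,*

$$\liminf_n\max_{h\in H}E_{\bar P_{h,\mu}}\Lambda_h(T_n)\ge v'.$$

*If $v'<V_{\rm pool}$, one can choose $H$ so that $h_{0a}=h_{1a}$ for all $h\in H$ and all external arms $a$.*

The proofs of both lemmas are in Appendix A.

## 4 The Efficiency Bound with Unlimited Computation

We follow the plan of A-TMLE: select a working model for the bias, fit it, and subtract the resulting bias estimate from the pooled estimate. For each external arm $a$, define the bounded pseudo-outcome

$$Y_a^\#=1\{A=a\}\,Y\left(\frac S{\pi_{1a}}-\frac{1-S}{\pi_{0a}}\right).$$

By A1, $E(Y_a^\#\mid W)=\tau(W,a)$.

Let $\mathcal J_n$ be the collection of sets $J'$ with $|J'|\le k$ and $P_n\phi_{J'}\le2q$. Choose $\hat J_a\in\mathcal J_n$ to maximize $|P_n(Y_a^\#\phi_{J'})|$, and put $\hat t_a=P_n(Y_a^\#\phi_{\hat J_a})$. Put $\hat t_a=0$ if $\mathcal J_n$ is empty. Thus $\hat t_a$ is the empirical mean of the least-squares fit in the selected one-term working model. The estimator is

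$$\hat\Psi_n=\tilde\Psi_n-(\Pi_0\hat t_0-\Pi_1\hat t_1).$$

It can be computed in time $n^{O(k)}$.

**Theorem 1.** *Assume (1).*

*(a) If $qk\log n\to0$, then*

$$\sup_{P\in\mathcal M_n}nE_P\big\{(\hat\Psi_n-\Psi)-(\tilde\Psi_n-\tilde\Psi)\big\}^2\to0,\tag{5}$$

*and both $R_n(\hat\Psi_n)$ and $\inf_{T_n}R_n(T_n)$ converge to $V_{\rm pool}$.*

*(b) If $qk\log n\to\infty$, then $\inf_{T_n}R_n(T_n)\to v(c)$.*

**Proof of (a).** Fix $P\in\mathcal M_n$, its set $J$, and an external arm $a$. Put

$$\xi=Y_a^\#-\tau(W,a),\qquad \Delta_n=\max_{J'\in\mathcal J_n}|P_n(\xi\phi_{J'})|,$$

with $\Delta_n=0$ if $\mathcal J_n$ is empty. Given the covariates, each $nP_n(\xi\phi_{J'})$ is a sum of at most $2qn$ independent, bounded, centered variables. There are at most $(d+1)^k$ such sums. Hoeffding's inequality and a union bound give $E\Delta_n^2\le Cqk\log n/n$, with $C$ not depending on $P$ or $n$.

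Suppose that $J\in\mathcal J_n$, and let $t=b_aP_n\phi_J$. By symmetry we may take $b_a\ge0$. Since

$$P_n(Y_a^\#\phi_{J'})=b_aP_n(\phi_J\phi_{J'})+P_n(\xi\phi_{J'}),$$

every scanned value lies in $[-\Delta_n,t+\Delta_n]$, and the value at $J$ is at least $t-\Delta_n$. If $\hat t_a\ge0$, then $|\hat t_a-t|\le\Delta_n$. If $\hat t_a<0$, then $t-\Delta_n\le|\hat t_a|\le\Delta_n$, and so $|\hat t_a-t|\le3\Delta_n$.

By the Chernoff bound, $J\notin\mathcal J_n$ has probability at most $e^{-nq/3}$. The quantities $\hat t_a$ and $t$ are always bounded, and $t$ has mean $E\tau(W,a)$ and variance at most $q/n$. Therefore

$$nE\{\hat t_a-E\tau(W,a)\}^2\le C\big(qk\log n+q+ne^{-nq/3}\big)\to0.$$

This proves (5), and hence $\limsup R_n(\hat\Psi_n)\le V_{\rm pool}$.

For the lower bound, apply the last sentence of Lemma 2 with $\mu$ the point mass at zero. The corresponding diffuse laws have $\tau=0$ and belong to $\mathcal M_n$.

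**Proof of (b).** Lemma 1 gives the upper bound. For the lower bound, let $\mu$ have independent Bernoulli$(q^{1/k})$ coordinates. If $|J|=|J'|=k$, then

$$\mu\phi_J=q,\qquad E_\mu(\phi_J\phi_{J'})/q^2=q^{-|J\cap J'|/k}.\tag{6}$$

Take $k$ disjoint blocks of $p=\lfloor d/k\rfloor$ coordinates, and form $J$ by choosing one coordinate uniformly from each block. Fix $h$ in the set $H$ of Lemma 2. Since $q\sqrt n\to\infty$, every $P_{h,\mu,J}$ belongs to $\mathcal M_n$ for large $n$.

Let $\chi^2$ be the chi-square divergence of the mixture $E_JP_{h,\mu,J}^{\otimes n}$ from $\bar P_{h,\mu}^{\otimes n}$. The overlap $D$ of two independent copies of $J$ is Binomial$(k,1/p)$. Let

$$K_n=\sum_{s,a}\frac{\pi_{sa}h_{sa}^2}{1/4-h_{sa}^2/n}=O(1).$$

By (6),

$$1+\chi^2=E\Big\{1+\frac{K_n}n\big(q^{-D/k}-1\big)\Big\}^n.$$

Convexity on $[0,k]$ gives $q^{-D/k}-1\le D/(kq)$. Hence

$$1+\chi^2\le Ee^{K_nD/(kq)}\le\exp\Big\{\frac kp\,e^{K_n/(kq)}\Big\}.$$

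By (1), $k/p\le2d^{-1/3}\le2n^{-2/9}$. By hypothesis, $e^{K_n/(kq)}=n^{o(1)}$. So $\chi^2\to0$, and the total variation distance tends to zero as well. Since $\Lambda_h$ is bounded,

$$R_n(T_n)\ge E_{\bar P_{h,\mu}}\Lambda_h(T_n)-o(1)$$

for each $h\in H$. Lemma 2 completes the proof. ∎

## 5 Ingredients for the Computational Lower Bound: Hiding a Root-$n$ Shift in One Basis Function

In the regime of Theorem 1(a), exhaustive search recovers the bias of a concentrated law. We now show that a polynomial-time procedure cannot even tell such a law from a diffuse one.

One could try to use the rows of the adjacency matrix of $G(m,\kappa)$ as patients. This plants a subgroup of prevalence $\kappa/m=o(m^{-1/2})$, which is too small to affect a root-$n$ estimator. We therefore split each row into many patients. Splitting reduces the standard error and leaves the planted fraction unchanged. We then generate outcomes through a latent sign, chosen so that the regression is exactly $1/2$ outside the subgroup.

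**Proposition 1.** *Assume (1), $k/\log(1/q)\to\infty$, and the planted clique conjecture. Then there are laws $\nu=\nu_n$ on $\{0,1\}^d$ with i.i.d. coordinates, numbers $\epsilon_n\to0$, and distributions $\Gamma_n$ on triples $(\lambda,\mu,J)$ with the following properties.*

*(i) For large $n$, every triple in the support of $\Gamma_n$ satisfies*

$$|\lambda-1|\le\epsilon_n,\qquad |J|\le k,\qquad \nu\phi_J\le q,\qquad \frac1{\epsilon_n\sqrt n}\le\mu\phi_J\le q.$$

*(ii) For every fixed $h$ and every polynomial-time statistic $g_n$ with values in $[0,1]$,*

$$\int E_{P_{\lambda h,\mu,J}}\,g_n\;d\Gamma_n(\lambda,\mu,J)-E_{\bar P_{h,\nu}}\,g_n\to0.$$

The rest of this section proves the proposition.

### 5.1 The reduction

Put $L=\log_2(2/q)$. The hypotheses allow us to choose integers $\omega\to\infty$ with

$$\omega\le n^{1/20},\qquad \omega=o(q\sqrt n),\qquad \omega^4L=o(k).$$

Set

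$$m=2\lceil n/\omega^3\rceil,\qquad \kappa=\lceil\omega m/\sqrt n\rceil,\qquad \rho_0=\kappa/m,$$

$$B=\omega^4,\qquad u=2^{-1/B},\qquad d_0=\lceil2BL/\rho_0\rceil.$$

Then $\kappa\to\infty$, $\rho_0\sim\omega/\sqrt n$ and $\kappa^2/m\sim2/\omega\to0$. Also $m\ge2n^{17/20}$ and $d_0=O(n^{13/20}\log n)$. So $d_0\le\min(d,m/2)$ for large $n$.

Let $\nu$ have independent Bernoulli$(u)$ coordinates, and write $\eta(\rho)=\rho/(2-\rho)$.

> **Algorithm 1.** From a graph on $m$ vertices to an augmented trial.
>
> 1. Call the first $m/2$ vertices *parents*. Identify the next $d_0$ vertices with covariates $1,\dots,d_0$.
> 2. Give each parent $B$ rows. For each parent and each covariate $j\le d_0$, fill the corresponding $B$ entries as follows. If the two vertices are adjacent, set all $B$ entries to one. Otherwise draw $B$ independent Bernoulli$(u)$ entries, conditioned on not all being one.
> 3. Fill the remaining $d-d_0$ columns with independent Bernoulli$(u)$ entries. Draw $n$ of the $Bm/2$ rows without replacement, and call them $W_1',\dots,W_n'$.
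> 4. Draw independent fair signs $C_i\in\{-1,1\}$. If $C_i=1$, set $W_i=W_i'$. Otherwise draw $W_i$ afresh from $\nu$.
> 5. Draw $(S_i,A_i)\sim\pi$ independently. Draw $Y_i$ as a Bernoulli variable with mean
> $$\frac12+\frac{h_{S_iA_i}}{\sqrt n}\Big(1+\frac{C_i}{\eta(\rho_0)}\Big).\tag{7}$$
> 6. Discard the signs and return $(S_i,W_i,A_i,Y_i)_{i\le n}$.

The means in (7) equal $1/2+O(1/\omega)$, so they are valid probabilities for large $n$.

The algorithm has a circuit of size polynomial in $n$, and hence in $m$, up to total variation error $o(1)$. Indeed, the conditioning event in Step 2 has probability $1/2$, so $n$ attempts at rejection sampling suffice. Each of the polynomially many elementary draws can be made with error at most $2^{-n}$.

### 5.2 The output when there is no clique

Since $u^B=1/2$, Step 2 turns a fair edge indicator into $B$ independent Bernoulli$(u)$ entries. Under $G(m)$, the rows are therefore independent with law $\nu$. It follows that $W_i$ is independent of $C_i$. Averaging (7) over $C_i$ shows that the output has law $\bar P_{h,\nu}^{\otimes n}$.

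### 5.3 The output when there is a clique

Under $G(m,\kappa)$, let $J$ be the set of covariates in the planted clique, and let $\rho$ be the fraction of parents in it. The counts $|J|$ and $\rho m/2$ are hypergeometric. Their means are $d_0\rho_0\in[2BL,2BL+1]$ and $\kappa/2$, and their variances do not exceed their means. By Chebyshev's inequality, with probability tending to one,

$$BL\le|J|\le3BL,\qquad |\rho/\rho_0-1|\le\kappa^{-1/4}.\tag{8}$$

Condition on a planted vertex set that satisfies (8), and define

$$\nu_J=\nu(\,\cdot\mid\phi_J=1),\qquad \mu=\Big(1-\frac\rho2\Big)\nu+\frac\rho2\nu_J,\qquad \lambda=\frac{\eta(\rho)}{\eta(\rho_0)}.$$

Let $\Gamma_n$ be the law of $(\lambda,\mu,J)$ given (8). Uniformly under (8), we have $\lambda\to1$ and $\rho\sim\omega/\sqrt n=o(q)$. For large $n$ we also have $|J|\le k$, and

$$\nu\phi_J=2^{-|J|/B}\le\frac q2,\qquad \frac\rho2\le\mu\phi_J\le\frac q2+\frac\rho2\le q.$$

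This proves (i). We identify the law of the output in three steps.

*The covariates.* Given the planted set, the edges between parents and covariates are independent. Those within the clique are present and the others are fair. Hence the $Bm/2$ rows are independent. A fraction $\rho$ of them have law $\nu_J$, and the rest have law $\nu$.

We use the following bound of Diaconis and Freedman [15]: for an urn with $N$ balls of two colors, the color sequences of $n$ draws with and without replacement are within total variation distance $4n/N$. Here $N=Bm/2\ge\omega n$. At a cost of at most $4/\omega$ in total variation, we may therefore take the $W_i'$ to be i.i.d. with law $(1-\rho)\nu+\rho\nu_J$. The pairs $(C_i,W_i)$ are then i.i.d., and $W_i\sim\mu$.

*A negligible change to the outcomes.* Replace $1+C_i/\eta(\rho_0)$ in (7) by $\lambda+C_i/\eta(\rho_0)$. Each Bernoulli mean changes by $O(|\lambda-1|/\sqrt n)$ and stays in $[1/4,3/4]$. The Kullback–Leibler divergence between the two samples is thus $O((\lambda-1)^2)$. By Pinsker's inequality, the change costs $o(1)$ in total variation.

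*The regression.* After these two changes the observations are i.i.d., and

$$E(Y\mid S,W,A)=\frac12+\frac{h_{SA}}{\sqrt n}F(W),\qquad F(w)=\lambda+\frac{E(C\mid W=w)}{\eta(\rho_0)}.$$

If $\phi_J(w)=0$, then $\nu_J(w)=0$, and Bayes' rule gives

$$E(C\mid W=w)=\frac{(1-\rho)\nu(w)-\nu(w)}{(1-\rho)\nu(w)+\nu(w)}=-\eta(\rho).$$

So $F$ vanishes outside the subgroup. Inside the subgroup $\nu_J/\nu$ is constant, and therefore so is $F$. Finally, $E_\mu F=\lambda$ because $EC=0$. These three facts give

$$F=\lambda\,\phi_J/\mu\phi_J.$$

The modified sample thus has law $P_{\lambda h,\mu,J}^{\otimes n}$.

All the errors above are uniform under (8). Hence the output of Algorithm 1 under $G(m,\kappa)$ is within total variation distance $o(1)$ of $\int P_{\lambda h,\mu,J}^{\otimes n}\,d\Gamma_n$.

Now consider the test that runs Algorithm 1 and rejects with probability $g_n$. It is a polynomial-time test for a clique of size $\kappa=o(\sqrt m)$. By the conjecture, its two rejection probabilities differ by $o(1)$. Together with Section 5.2, this proves (ii). ∎

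## 6 The Polynomial-Time Efficiency Bound

Proposition 1 forces a polynomial-time estimator that performs well on $\mathcal M_n$ to perform well at the diffuse laws too, although these lie outside the model. This determines its efficiency bound.

**Theorem 2.** *Assume (1), $k/\log(1/q)\to\infty$, and the planted clique conjecture. Then every polynomial-time estimator satisfies*

$$\liminf_nR_n(T_n)\ge v(c),$$

*and no larger constant has this property. In particular, for $c=\infty$ the bound is $V_{\rm rct}$, and it is attained by discarding the external data.*

**Proof.** Fix $v'<v(c)$, and take $H$ and $M$ from Lemma 2. Let $h\in H$. Since $|\ell^\#(h)|<c$, Proposition 1(i) shows that for large $n$ all the laws $P_{\lambda h,\mu,J}$ belong to $\mathcal M_n$. Their targets are $\lambda\ell(h)/\sqrt n$. The map $t\mapsto\min(t^2,M)$ is Lipschitz and $|\lambda-1|\le\epsilon_n$, so

$$R_n(T_n)\ge\int E_{P_{\lambda h,\mu,J}}\Lambda_h(T_n)\,d\Gamma_n-o(1).$$

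The statistic $\Lambda_h(T_n)/M$ can be computed to accuracy $o(1)$ in polynomial time. Proposition 1(ii) gives

$$R_n(T_n)\ge E_{\bar P_{h,\nu}}\Lambda_h(T_n)-o(1).\tag{9}$$

Maximize over the finite set $H$, apply Lemma 2, and let $v'\uparrow v(c)$. Sharpness follows from Lemma 1, and $R_n(\ell(Z_n))\le V_{\rm rct}$ by (3). ∎

Table 1 summarizes the two theorems. With a balanced two-arm external cohort, the ratio $V_{\rm rct}/V_{\rm pool}$ grows without bound as the external share approaches one.

| Regime | All estimators | Polynomial-time estimators |
|---|---|---|
| $k$ bounded, $q\log n\to0$ | $V_{\rm pool}$ | $V_{\rm pool}$ |
| $\log(1/q)\ll k\ll1/(q\log n)$ | $V_{\rm pool}$ | $V_{\rm rct}$ (under the conjecture) |
| $k\gg1/(q\log n)$ | $V_{\rm rct}$ | $V_{\rm rct}$ |

*Table 1. Limiting minimax value of $n$ times the mean squared error, under (1) with $c=\infty$.*

We make four remarks.

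1. The gap does not require a high interaction order. The middle row includes $q=(\log n)^{-2}$ and $k=\lceil(\log\log n)^2\rceil$.
2. Suppose that $k\ge n^\epsilon$ and $q\ge n^{-1/2+\epsilon}$ for some $\epsilon>0$. Then $\omega$ can be a small power of $n$. The proof then needs only the weaker conjecture that cliques of size at most $m^{1/2-\delta}$ are undetectable for every fixed $\delta>0$.
3. The hard laws have outcome regressions of bounded sectional variation norm. They also have $\sup|\tau|=o(1)$ and $E|\tau|=O(n^{-1/2})$, so $\|\tau\|_2=o(n^{-1/4})$. At these laws even the empty working model approximates the bias at the usual required rate. A fast learner that is only known to achieve that rate therefore cannot replace the exhaustive search.
4. The search that defines $\hat\Psi_n$ can be carried out in polynomial time with an NP oracle. An unconditional proof of the middle row would therefore prove $\mathrm P\ne\mathrm{NP}$.

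The loss is not confined to worst-case mean squared error. Let $\Phi$ be the standard normal distribution function, and let $z=\Phi^{-1}(1-\alpha)$ with $0<\alpha<1/2$.

**Corollary 1.** *Assume the hypotheses of Theorem 2, with $c=\infty$ and $qk\log n\to0$. Let $\nu$ be as in Proposition 1.*

*(a) Fix $\delta>0$ and let $h^1_{sa}=\delta a$, so that $\bar P_{h^1,\nu}$ has no bias and has ATE $\delta/\sqrt n$. Consider tests of $\Psi\le0$ with asymptotic level $\alpha$ uniformly over the null laws in $\mathcal M_n$. At $\bar P_{h^1,\nu}$, every such polynomial-time test has limiting power at most*

$$\Phi\big(\delta/\sqrt{V_{\rm rct}}-z\big).$$

*The test that rejects when $\sqrt n\,\hat\Psi_n>z\sqrt{V_{\rm pool}}$ has the required level, and its limiting power there is $\Phi(\delta/\sqrt{V_{\rm pool}}-z)$.*

*(b) Suppose that $T_n$ is polynomial-time and that $\sqrt n(T_n-\tilde\Psi_n)\to0$ in probability under the bias-free laws $\bar P_{0,\nu}$. Then $R_n(T_n)\to\infty$. By contrast, $\hat\Psi_n$ has the same equivalence to pooling and $R_n(\hat\Psi_n)\to V_{\rm pool}$.*

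**Proof.** The laws $\bar P_{h^1,\nu}$ and $\bar P_{0,\nu}$ belong to $\mathcal M_n$, with $b_a=0$ and $J$ as in Proposition 1(i). The statements about $\hat\Psi_n$ therefore follow from (3), Theorem 1(a) and the central limit theorem for bounded summands.

For (a), put $h^0=h^1-\delta\Sigma\ell/V_{\rm rct}$, so that $\ell(h^0)=0$. The laws $P_{\lambda h^0,\mu,J}$ are null laws in $\mathcal M_n$. By Proposition 1(ii), a polynomial-time test of the required level rejects with probability at most $\alpha+o(1)$ under $\bar P_{h^0,\nu}$. Under this law, the log-likelihood ratio of $\bar P_{h^1,\nu}^{\otimes n}$ to $\bar P_{h^0,\nu}^{\otimes n}$ converges to $N(-\sigma^2/2,\sigma^2)$, where

$$\sigma^2=(h^1-h^0)^\top\Sigma^{-1}(h^1-h^0)=\delta^2/V_{\rm rct}.$$

The Neyman–Pearson lemma and Le Cam's third lemma give the power bound.

For (b), fix $h$. The laws $\bar P_{h,\nu}^{\otimes n}$ are contiguous to $\bar P_{0,\nu}^{\otimes n}$, so under them

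$$\sqrt nT_n-\ell(h)\Rightarrow N(\ell^\#(h),V_{\rm pool}).$$

For $c=\infty$, the derivation of (9) applies to every $h$ and $M$. Letting $M\to\infty$ gives $\liminf R_n(T_n)\ge V_{\rm pool}+\ell^\#(h)^2$. The right side is unbounded in $h$. ∎

## 7 An Unconditional Bound for Estimators Based on Approximate Averages

We now use a version of the statistical query model [11, 16]. A *query estimator* sees $(S_i,A_i,Y_i)_{i\le n}$ exactly, may know the law of $W$, and has unlimited computing power. Its only further access to $P$ is through adaptively chosen functions $f(O)$. For each one it receives a number within

$$t_n\sqrt{\operatorname{Var}_P(f)/n}$$

of $E_Pf$. Here $t_n\to\infty$ arbitrarily slowly, so the answers are nearly as accurate as sample means. For a query estimator, the supremum in $R_n$ also ranges over valid answering rules.

The estimator $\hat\Psi_n$ uses the covariates only through averages, but it uses up to order $d^k$ of them. The next result shows that superpolynomially many are necessary in this model.

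**Theorem 3.** *Assume (1) and $k/\log(1/q)\to\infty$. Every query estimator that makes at most $d^{\,k/(2\log(1/q))}$ queries satisfies $\liminf_nR_n(T_n)\ge v(c)$.*

**Proof.** Let $\mu$ be as in (6), and put $x=k/\log(1/q)$. Then $x\to\infty$, and $x<k$ for large $n$.

Choose a prime $p\in[d/(2k),d/k]$. For large $n$, $p\ge d^{2/3}/2\ge k$. Identify $kp$ of the covariates with $\{1,\dots,k\}\times\mathbb F_p$. Let $\mathcal F$ consist of the graphs, over $\{1,\dots,k\}$, of the polynomials over $\mathbb F_p$ of degree at most $\lfloor x\rfloor$. Then $|\mathcal F|\ge p^x$, each member has $k$ elements, and distinct members share at most $x$ elements.

Fix $h$ in the set $H$ of Lemma 2. Write $\bar P=\bar P_{0,\mu}$ and $P_J=P_{h,\mu,J}$, and put

$$D_J=\frac{dP_J}{d\bar P}-1,\qquad K=4\sum_{s,a}\pi_{sa}h_{sa}^2.$$

For large $n$, we have $P_J\in\mathcal M_n$ and $|D_J|\le1/2$. By (6), the inner products in $L^2(\bar P)$ satisfy

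$$\|D_J\|^2=\frac K{nq},\qquad 0\le\langle D_J,D_{J'}\rangle\le\frac Kn\,q^{-x/k}=\frac{eK}n\quad(J\ne J').$$

Fix a query $f$, and let $\mathcal B$ be the set of $J\in\mathcal F$ for which $E_{\bar P}f$ is not a valid answer under $P_J$. This set is empty if $f$ is almost surely constant. Otherwise normalize $f$ to have mean zero and variance one under $\bar P$. Since $dP_J/d\bar P\ge1/2$, we have $\operatorname{Var}_{P_J}(f)\ge1/2$. So $|\langle D_J,f\rangle|>t_n/\sqrt{2n}$ for each $J\in\mathcal B$. Summing with the appropriate signs and applying the Cauchy–Schwarz inequality gives

$$\frac{|\mathcal B|^2t_n^2}{2n}\le\Big\|\sum_{J\in\mathcal B}\pm D_J\Big\|^2\le\frac{K|\mathcal B|}{nq}+\frac{eK|\mathcal B|^2}n.$$

Since $t_n\to\infty$, we get $|\mathcal B|\le1/q$ for all large $n$, uniformly in $f$.

Under $P_J$, answer each query with $E_{\bar P}f$ if that is valid, and with $E_{P_J}f$ otherwise. Let $T_n^\circ$ be the output of the run in which every answer is $E_{\bar P}f$. This run depends only on $(S_i,A_i,Y_i)_{i\le n}$ and on internal randomness, whose joint law does not depend on $J$. If $J$ is uniform on $\mathcal F$, a union bound over the queries of this run gives

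$$\Pr(T_n\ne T_n^\circ)\le\frac{d^{x/2}}{q\,p^x}\le\sqrt n\,\big(2d^{-1/6}\big)^x\to0.$$

The triples $(S_i,A_i,Y_i)$ have the same law under $P_J$ and $\bar P_{h,\mu}$. Hence

$$R_n(T_n)\ge E_{\bar P_{h,\mu}}\Lambda_h(T_n^\circ)-o(1).$$

The estimator $T_n^\circ$ does not depend on $h$, so Lemma 2 applies to it and completes the proof. ∎

## 8 Discussion

A parsimonious bias can deliver the full gain that A-TMLE aims for, uniformly and without knowledge of the affected subgroup. With many covariates, however, parsimony does not make that gain computable. In the middle row of Table 1, a single basis function behaves, for every polynomial-time procedure, like an unrestricted shift of each external arm. Subject to the planted clique conjecture, this applies to any polynomial-time replacement for the HAL search, whether it uses screening, trees, kernels or neural networks.

A guaranteed gain must then rest on further knowledge. Our results identify three kinds that suffice in this model: a fixed bound on the interaction order together with $q\log n\to0$; a subgroup of prevalence $o(n^{-1/2})$; or a bound of order $n^{-1/2}$ on the bias estimand.

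Some questions remain open. We do not determine the polynomial-time bound when $qk\log n\to0$ and $k$ diverges no faster than $\log(1/q)$. We do not determine the unrestricted minimax constant when $qk\log n$ has a finite positive limit. Our lower bounds also require a growing number of covariates, and they say nothing about a fixed low-dimensional analysis.

## Appendix A: Proof of Lemmas

We use the following classical facts about a normal mean under squared-error loss [14, 17]. On a compact interval, the minimax rule is the posterior mean under a least favorable prior. On any interval, including the real line, the minimax risk is the supremum of the Bayes risks of finitely supported priors on its interior.

**Proof of Lemma 1.** For $c=\infty$, use $\ell(Z_n)$ and (3).

Let $c<\infty$. The minimax rule for $\theta\in[-c,c]$, based on one $N(\theta,V^\#)$ observation, is a posterior mean. It is therefore bounded, continuous and monotone. Approximate it uniformly by a bounded, continuous, piecewise linear function $\gamma$ with finitely many rational pieces, closely enough that the maximal risk increases by at most $\epsilon$. Set

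$$T_n=\tilde\ell(Z_n)-n^{-1/2}\gamma\big(\sqrt n\,\ell^\#(Z_n)\big),$$

computed to accuracy $1/n$.

Take any sequence of laws in $\mathcal M_n$. Pass to a subsequence along which $\sqrt n\,\Psi^\#\to\theta\in[-c,c]$ and $\tilde\Psi$ converges. By (2) and (3), the vector

$$\sqrt n\,\big(\tilde\ell(Z_n)-\tilde\Psi,\ \ell^\#(Z_n)-\Psi^\#\big)$$

has variances $V_{\rm pool}-\tilde\Psi^2$ and $V^\#-(\Psi^\#)^2$, and covariance $-\tilde\Psi\Psi^\#\to0$. Its summands are bounded. It therefore converges to a pair $(N_1,N_2)$ of independent centered normal variables with $\operatorname{Var}N_1\le V_{\rm pool}$ and $\operatorname{Var}N_2=V^\#$, and its fourth moments are bounded. Thus

$$nE(T_n-\Psi)^2\to EN_1^2+E\{\gamma(\theta+N_2)-\theta\}^2\le v(c)+\epsilon.$$

Applying this to a sequence of laws that approaches $\limsup R_n(T_n)$ proves the lemma. ∎

**Proof of Lemma 2.** Under $\bar P_{h,\mu}$, the covariates are independent of $(S,A,Y)$ and their law does not depend on $h$. They serve only as external randomization. The remaining Bernoulli experiment is locally asymptotically normal, with limit experiment $Z\sim N(h,\Sigma)$.

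Restrict attention to

$$h=\theta_1\frac{\Sigma\tilde\ell}{V_{\rm pool}}+\theta_2\frac{\Sigma\ell^\#}{V^\#}.$$

By (2), $\ell^\#(h)=\theta_2$ and $\ell(h)=\theta_1-\theta_2$. In this subfamily $(\tilde\ell(Z),\ell^\#(Z))$ is sufficient. Its coordinates are independent, with laws $N(\theta_1,V_{\rm pool})$ and $N(\theta_2,V^\#)$.

Under independent priors on $\theta_1$ and $\theta_2$, the Bayes risk for $\theta_1-\theta_2$ is the sum of the two separate Bayes risks. Choose finitely supported priors on $\mathbb R$ and on $(-c,c)$ for which this sum exceeds $v'$. Let $H$ be the support of the resulting prior on $h$.

Take $M>0$ at least as large as the squared diameter of $\ell(H)$. Projecting $\sqrt nT_n$ onto the convex hull of $\ell(H)$ does not increase any $\Lambda_h$ with $h\in H$, and it makes the truncation inactive. For a finite parameter set and a bounded loss, convergence of experiments implies convergence of Bayes risks [17]. The maximal risk over $H$ is at least the Bayes risk, which proves the first claim.

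If $v'<V_{\rm pool}$, we may take $\theta_2=0$. Then $h_{sa}=\theta_1(2a-1)/(4\pi_aV_{\rm pool})$, which does not depend on $s$. ∎
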